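# Where Copy Heads Emerge: A Continuous MAP Transition in Causal Positional Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian theory of Lavie et al., an unmasked softmax head learns to copy the previous token through a first-order transition in the amount of data. We ask where in the context copying begins when the head is causally masked. We solve the maximum a posteriori (MAP) problem of their theory, with its population likelihood, over all input-independent causal attention patterns, for fixed vocabulary size $V$ and context length $L\to\infty$.

The jump disappears. The normalized mean loss is $(1-k/L)_++o(1)$, where $k=2\pi e^{2\sqrt\lambda-2}/(V\ln L)$ and $\lambda\ge1$ is the rescaled sample size. With a fixed fraction $\theta^2<1$ of the critical data, the head already copies at almost all of the first $L^{\theta+o(1)}$ positions. There it learns a recency bias shaped like the Gaussian quantile function. Shortly before the transition, a second copying region opens at the far end of the context while the middle remains unlearned. The population loss at a fixed fraction of the critical data locates the transition to within a vanishing fraction of its width.

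## 1 Introduction

Induction heads support much of in-context learning, and their first layer copies the previous token [2]. They often form suddenly, which raises the question of whether their arrival can be anticipated.

Lavie et al. [1] study this question through the posterior over the attention pattern of a single head. For softmax attention they find a first-order transition at a number $P$ of training sequences of order $L\ln^2L$, and they argue that it has no precursor. Their ansatz treats all positions alike. They omit the causal mask, which the task does not need, and suggest a masked two-layer model as future work.

Under a causal mask, the previous token has few competitors early in the context and many later on. We therefore ask: *where in the context does copying begin?* The answer changes the order of the transition.

**Our main contributions** concern the MAP input-independent pattern for the action of [1], with $V$ fixed and $L\to\infty$:

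- **The mask makes the transition continuous.** We obtain the limiting loss curve and the critical sample size in closed form, with no symmetry ansatz.
- **Copying spreads as a front.** It starts at the beginning of the context and later also appears at the end. We find the sizes of both regions, including leading constants, and the recency bias learned in the first.
- **The transition has a precursor.** The loss at any fixed fraction of the critical sample size determines that size with relative error $o(1/\ln L)$.

### 1.1 Related Work

**Emergence of copy heads.** The closest work is [1], from which we take the task, prior and action. The training time needed for sparse attention to emerge, and its growth with context length, are studied in [3, 4, 5]. That many sharp acquisitions can sum to a smooth curve is the idea of the quantization model [6]. Here the acquisitions are the positions of one head, coupled through shared parameters. Kaplan et al. [7, App. D.5] observed that language models learn short-range information first.

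**Position bias.** ALiBi [8] imposes a recency bias that, under a causal mask, is equivalent to a linear function of key position. Litman and Guo [9] justify that shape by maximum entropy and train key biases explicitly. Our bias is selected by the posterior and is nonlinear. Position bias and the lost-in-the-middle effect [10] have been explained by propagation through many causal layers [11–14]. Our model has one layer and no residual stream, and it favors the two ends because they are cheapest to learn.

## 2 A Minimal Model for Causal Copy Heads

The tokens $x^1,\dots,x^L$ are independent uniform one-hot vectors in $\mathbb R^V$, with $V\ge2$. For $1\le b\le L-1$, *row* $b$ is the query at position $b+1$. It sees the keys $j\le b+1$ and has target $x^b$. The first position has no target.

Let $\Lambda$ be an arbitrary input-independent $L\times L$ logit matrix, and let $A_{bj}$ be its causal softmax in row $b$. The output is $f_b=\sum_jA_{bj}(Wx^j+U_j)$, where $U_j$ is the readout of the positional encoding.

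We use the action of [1] under the approximations made there: infinite model dimension, population likelihood, and no log-determinant or softmax Jacobian. Writing its data term as a ridge regression gives

$$
\frac{2\mathcal S}{\chi}=\min_{W,U}\Big\{\frac{P}{\bar\sigma^2L}\sum_b\mathbb E\|x^b-f_b\|^2+\frac{\|W\|_F^2+\|U\|_F^2}{\bar g_O}\Big\}+\frac{\operatorname{Tr}(\Lambda^\top\Pi\Lambda\Pi)}{\bar g_W}. \tag{1}
$$

Here $\Pi=I-\mathbf 1\mathbf 1^\top/(L+V)$ gives the prior of [1, App. D], $\bar\sigma^2$ is the noise level, $\bar g_O,\bar g_W$ are prior variances, and $\chi$ is an overall scale. We take (1) as the definition of the problem. MAP means a global minimizer.

**Scaling.** We fix $V,\bar\sigma,\bar g_O,\bar g_W$ and let $L\to\infty$. Define

$$
\lambda=\frac{V-1}{V}\frac{\bar g_WP}{\bar\sigma^2L},\qquad \ell=\sqrt\lambda,\qquad s=\sqrt{\ell/V},\qquad \gamma=\frac{e^2V}{2\pi},\qquad k=\frac{e^{2\ell}}{\gamma\ln L}.
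$$

The critical sample size, at which $k=L$, is

$$
P_c=\frac{V}{V-1}\,\frac{\bar\sigma^2L}{4\bar g_W}\,\ln^2(\gamma L\ln L).
$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $t_+=\max(t,0)$, and $\ln_+t=(\ln t)_+$.

## 3 Theory of Copy Head Emergence as a Moving Front

### 3.1 Reduction to a Key Bias and a Gain

The prior splits the logits into a private part $m_{bj}$ and a key bias $\kappa_j$ shared by all rows, so that $A_{bj}\propto e^{m_{bj}+\kappa_j}$. The readout reduces to a gain $w\ge0$. Appendix A shows that every MAP solution is within $O(1)$ of the minimum of

$$
E(m,\kappa,w)=\sum_b\|m_b\|^2+V\sum_j\kappa_j^2+\lambda\sum_b\varepsilon_b+\mu w^2,\qquad
\varepsilon_b=\sum_{j\le b+1}(wA_{bj}-\delta_{bj})^2, \tag{2}
$$

where $\mu=(V-1)\bar g_W/\bar g_O$. The quantity $\varepsilon_b$ is the loss of row $b$, normalized so that the best constant predictor has loss $1$.

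### 3.2 Why the Bias Is Gaussian

This subsection is informal and is not used in the proofs, apart from the definition and identity in (3).

A row whose target competes with an effective number $D$ of keys can copy by setting $m_{bb}\approx\ln(D/w)$. Its net saving in (2) is about $2\ell[\ln(we^\ell/D)-\kappa_b^2/2s^2]$. If $\kappa$ increases slowly along the context, then $D$ is the number of keys per unit of $\kappa$. Maximizing the product of density and saving gives $D=we^{\ell-1}e^{-\kappa^2/2s^2}$, and each copying row then saves $2\ell$. The total mass of this Gaussian is

$$
n:=\sqrt{2\pi}\,s\,w\,e^{\ell-1},\qquad\text{which satisfies}\qquad \lambda w^2\ln L=\ell n^2/k. \tag{3}
$$

The gain also amplifies the unwanted tokens in every row, at total cost about $\lambda w^2\ln L$. If a fraction $q$ of the Gaussian can be used, the energy relative to not copying is $\ell(n^2/k-2qn)$, which is smallest at $n=qk$.

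The negative half of the Gaussian fits at the start of the context. Keys with large positive bias distract all later rows, so they must come last. There they must outweigh $L$ unbiased keys, which requires $\kappa\gtrsim\ln(L/k)$. This determines $q$.

### 3.3 The Copying Positions

**Theorem 1.** *Let $L\to\infty$ with $\liminf\ell/\ln L>0$, $k\le L$, and $s^{-1}\ln(L/k)\to c\in[0,\infty]$. Put $q=\frac32-\Phi(c)$. Then*

$$
\min E=\lambda(L-1)-(q^2+o(1))\,\ell k .
$$

*For any configurations with $E\le\min E+o(\ell k)$, and in particular for MAP solutions, there is a set $\mathcal C$ of rows such that the following hold.*

**(a) Size.** *We have $|\mathcal C|=(q^2+o(1))k$ and*

$$
\sum_{b\in\mathcal C}\varepsilon_b+\sum_{b\notin\mathcal C}|\varepsilon_b-1|=O(k/\ln L).
$$

**(b) The beginning.** *All but $o(k)$ of the rows $b\le qk/2$ belong to $\mathcal C$ and have*

$$
\kappa_b=s\Big[\Phi^{-1}\Big(\frac{b}{qk}\Big)+o(1)\Big].
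$$

**(c) The end.** *There are $[q(1-\Phi(c))+o(1)]k$ other rows in $\mathcal C$. All but $o(k)$ of them lie among the last $N=\lfloor ke^{s^{3/4}}\rfloor$ rows. If $c>0$, then $N=o(L)$.*

**(d) The gain.** *We have $w^2=(q^2+o(1))\,k/(\ell\ln L)$.*

The proof occupies Appendices B–E. The theorem describes three stages.

1. **One front ($c=\infty$).** At $P=\theta^2P_c$ with fixed $\theta\in(0,1)$, we have $k=L^{\theta+o(1)}$. Up to $o(k)$ exceptions, the copying rows are the first $k/4$.
2. **Two ends ($0<c<\infty$).** When $1-P/P_c$ is of order $1/\sqrt{\ln L}$, the end of the context also copies. The ratio of late to early copying rows tends to $2(1-\Phi(c))$, and only $o(k)$ rows in between copy.
3. **The transition ($c=0$).** The number of copying rows is $(1+o(1))k$, which grows to fill the context.

## 4 Loss Signatures

The following consequences are proved in Appendix F.

**Corollary 2 (continuous transition).** *Uniformly over $\lambda\ge1$, MAP solutions satisfy*

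$$
\frac1L\sum_b\varepsilon_b=\Big(1-\frac kL\Big)_++o(1).
$$

In the variable $t=2\sqrt\lambda-\ln(\gamma L\ln L)$, the limiting loss is $(1-e^t)_+$. The total loss is the derivative of $\min E$ with respect to $\lambda$, so this continuous curve with a kink describes a second-order transition. Its relative width in $P$ is of order $1/\ln L$.

**Corollary 3 (forecasting and forgetting).** *Fix $\theta\in(0,1)$, take a MAP solution at $P=\theta^2P_c$, and let $\hat k=\sum_b(1-\varepsilon_b)$. Then*

$$
P_c=P\left[\frac{\ln(\gamma L\ln L)}{\ln(4\gamma\hat k\ln L)}\right]^2\Big(1+o\Big(\frac1{\ln L}\Big)\Big).
$$

*Moreover, $\varepsilon_b\to\infty$ for rows $b=o(k/\ln^2L)$.*

The forecast needs no knowledge of the prior variances or the noise level. The second claim shows that the front has a trailing edge. As the gain grows, the earliest rows have too few keys to average out the amplified noise. For fixed $\theta<\theta'<1$, almost all rows that copy at $\theta^2P_c$ are therefore worse than chance at $\theta'^2P_c$.

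A precursor also survives when attention may depend on content. Allow the logits $(x^a,e_a)^\top M(x^j,e_j)$, where $e_j$ is the one-hot position, and replace the trace in (1) by $\|M\|_F^2$.

**Corollary 4.** *At $P=\theta^2P_c$ with fixed $\theta\in(0,1)$, every minimizer of this larger problem has total normalized loss at most $L-1-L^{\theta-o(1)}$.*

For comparison, in-context token frequencies save only $\sum_b1/b=O(\ln L)$.

## 5 Discussion

For input-independent patterns, adding a causal mask to the action of [1] gives a continuous MAP transition. The shared key bias produces both the Gaussian profile and the second copying region. It is already present in the prior of [1], but a translation-invariant ansatz cannot use it.

**Implications for predictability.** On the scale $P/P_c$, the mean loss still tends to a step, because the $L^{\theta+o(1)}$ rows that copy earlier are a vanishing fraction of the context. Resolving the loss by position reveals the capability at any fixed fraction of the critical data. Whether emergence has a precursor thus depends on the mask and the observable, as well as on the activation.

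**Limitations and outlook.** We treat global minimizers of (1), and make no claim about posterior fluctuations or training dynamics. The small parameters are powers of $1/\ln L$, so the constants need not be accurate at practical lengths, and we ran no experiments. For content-dependent attention we prove only Corollary 4. When $k$ is proportional to $L$, Theorem 1(c) is vacuous: half of the copying rows are at the start, but we do not locate the other half. We conjecture that they remain at the end.

## References

1. I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel, M. Helias. Phase transitions in attention: A Bayesian theory of copy head emergence. arXiv:2606.12058.
2. C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895.
3. N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention: impact of data distribution and benefits of repetition. arXiv:2505.17863.
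4. T. Musat et al. On the emergence of induction heads for in-context learning. arXiv:2511.01033.
5. V. Baherwani, Z. Chen, S. Qiu, A. G. Wilson, P. Izmailov. Emergent capabilities arise randomly from learning sparse attention patterns. arXiv:2606.25010.
6. E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS 2023.
7. J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.
8. O. Press, N. Smith, M. Lewis. Train short, test long. ICLR 2022.
9. E. Litman, G. Guo. You need better attention priors. arXiv:2601.15380.
10. N. Liu et al. Lost in the middle: How language models use long contexts. TACL, 2024.
11. X. Wu, Y. Wang, S. Jegelka, A. Jadbabaie. On the emergence of position bias in transformers. arXiv:2502.01951.
12. H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837.
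13. B. D. Chowdhury. Lost in the middle at birth. arXiv:2603.10123.
14. M. Duerinckx, B. Geshkovski, S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213.

# Appendix

In Appendices B–E we assume the hypotheses of Theorem 1 and take $L$ large. Then $\ell\asymp\ln L$, $\ell=Vs^2$ and $k=e^{2\ell+o(\ell)}$. We define $n$ by (3) and put

$$
K=we^\ell,\qquad \xi_j=\kappa_j/s,\qquad J=(-\infty,0]\cup[c,\infty).
$$

Thus $V\kappa_j^2=\ell\xi_j^2$ and $q=\int_J\varphi$.

## A Reducing the Action

**Prior term.** We have $\Pi^{-1}=I+\mathbf 1\mathbf 1^\top/V$. Hence $\Pi^{-1}\otimes\Pi^{-1}=TT^\top$, where $T$ maps $(m,\sqrt V\kappa,\sqrt V\rho,V\rho_0)$ to the matrix with entries $m_{aj}+\kappa_j+\rho_a+\rho_0$. The trace in (1) is therefore the minimum of

$$
\|m\|^2+V\|\kappa\|^2+V\|\rho\|^2+V^2\rho_0^2
$$

over such decompositions of $\Lambda$. The loss ignores $\rho$, $\rho_0$, the masked entries of $m$ and the entries of the first query. These vanish at a minimizer.

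**Data term.** Let $Q=I-\mathbf 1\mathbf 1^\top/V$ on $\mathbb R^V$. The vectors $Qx^j$ are independent and centered, with covariance $Q/V$. The ridge problem thus splits into a fluctuation part involving $WQ$ and a mean part involving $W(I-Q)$ and $U$.

The fluctuation error of row $b$ is $V^{-1}\sum_j\|A_{bj}WQ-\delta_{bj}Q\|_F^2$. Completing the square shows that the ridge optimum is $WQ=wQ$ with $w\ge0$. The error is then $\frac{V-1}{V}\varepsilon_b$, and $\|WQ\|_F^2=(V-1)w^2$.

The minimum of the mean part lies in $[0,1/\bar g_O]$, because $W(I-Q)=I-Q$ and $U=0$ fit the mean exactly. Multiplying by $\bar g_W$ gives (2), up to a term in $[0,\bar g_W/\bar g_O]$. In particular, the mean part adds only $O(1/\lambda)$ to the total normalized loss.

## B Constructing the Front

Choose $w$ so that $n=qk$, which gives $w\to\infty$. Fix a large $R$ and let $J_R=[-R,0)\cup[c+1/R,R]$, where the second interval is empty if $c=\infty$.

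Take the numbers $s\Phi^{-1}(i/n)$, for those integers $i$ with $\Phi^{-1}(i/n)\in J_R$, and call them *active*. There are $n\int_{J_R}\varphi+O(1)<L$ of them. Add zeros to obtain $L$ numbers and sort increasingly to define $\kappa$.

Let $A^0$ be the attention for $m=0$, and let $Y_b=\sum_{j\le b}e^{\kappa_j}$. Since $\kappa$ is nondecreasing,

$$
\|A^0_b\|^2\le e^{\kappa_{b+1}}/Y_{b+1}\le\ln(Y_{b+1}/Y_b).
$$

Summing gives $\sum_b\|A_b^0\|^2\le\ln L+2Rs$.

For each active row put

$$
D'_b=\sum_{j\le b+1,\ j\ne b}e^{\kappa_j-\kappa_b},\qquad m_{bb}=\ln_+\frac{D'_b}{w-1},
$$

and set all other entries of $m$ to zero. If an active row has $m_{bb}>0$, then $wA_{bb}=1$ and its other weights have decreased. If it has $m_{bb}=0$, then $wA_{bb}\ge1$. In both cases $\varepsilon_b\le w^2\|A_b^0\|^2$. Inactive rows have $\varepsilon_b\le1+w^2\|A^0_b\|^2$.

We bound $D'_b$ in three parts.

- By comparison with an integral, the earlier active keys contribute at most
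$$
\frac ns\int_0^\infty e^{-t}\varphi(\xi_b-t/s)\,dt=(1+o(1))Ke^{-1-\xi_b^2/2},
$$
uniformly for $|\xi_b|\le R$.
- Key $b+1$ contributes at most $e^{2Rs}=o(K)$.
- Earlier zero keys occur only if $\xi_b\ge c+1/R$. They contribute at most $Le^{-(c+1/R)s}\le ke^{-s/(2R)}=o(K)$.

Thus $0\le m_{bb}\le\ell-1-\xi_b^2/2+o(1)$, and so $m_{bb}^2+V\kappa_b^2\le\lambda-2\ell+o(\ell)$. The terms $V\kappa_L^2$ and $\mu w^2$ are $o(\ell k)$. By (3),

$$
E\le\lambda(L-1)-2\ell n\int_{J_R}\varphi+\ell n^2/k+o(\ell k).
$$

Letting $R\to\infty$ after $L\to\infty$ gives

$$
\min E\le\lambda(L-1)-(q^2-o(1))\ell k. \tag{4}
$$

## C Bounding the Savings of an Arbitrary Pattern

For any configuration define

$$
u_b=wA_{bb},\quad z_b=(1-u_b)_+,\quad g_b=1-z_b^2,\quad \nu_b=\varepsilon_b-z_b^2,\quad p_b=\lambda g_b-\|m_b\|^2-V\kappa_b^2 .
$$

Then $0\le g_b\le\min(1,2u_b)$, and

$$
E-\lambda(L-1)=\lambda\sum_b\nu_b-\sum_bp_b+V\kappa_L^2+\mu w^2 .
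$$

The noise $\nu_b=(u_b-1)_+^2+w^2\sum_{j\ne b}A_{bj}^2$ is a sum of squares of $b+1$ numbers whose sum is at least $w-1$. Hence

$$
\nu_b\ge\frac{(w-1)_+^2}{b+1}. \tag{5}
$$

### Classifying the rows

Call a row *cheap* if $\|m_b\|^2+V\kappa_b^2\le2\lambda$. A cheap row has $|\kappa_b|\le\ell$, and at most $2\lambda$ entries of $m_b$ exceed $1$ in modulus.

Let $B=\ell^{1/4}$. Group the cheap rows into $O(\ell)$ blocks according to the interval $[iB,(i+1)B)$ that contains $\kappa_b$. In each block, list the rows as $b_1<b_2<\cdots$ and put

$$
Z_r=\sum_{i\le r}e^{\kappa_{b_i}},\qquad D_r=Z_re^{-\kappa_{b_r}}\ge re^{-B}.
$$

Row $b=b_r$ sees the keys $b_1,\dots,b_r$. The weights $\omega_i=e^{\kappa_{b_i}}/Z_r$ satisfy $\|\omega\|^2\le e^B/r$. For $r\ge r_0:=2\ell^4e^B$, the inequalities of Jensen and Cauchy–Schwarz give

$$
\sum_{i\le r}\omega_ie^{m_{bb_i}}\ge e^{-\|\omega\|\|m_b\|}\ge e^{-1/\ell}.
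$$

Therefore

$$
u_b\le we^{m_{bb}+1/\ell}/D_r\qquad(r\ge r_0). \tag{6}
$$

We split the rows into three classes.

**Idle rows $\mathcal I$.** These are the cheap rows with $r<r_0$ or $m_{bb}\le\ell/2$. By (6) and a harmonic sum in each block,

$$
\Delta:=\sum_{\mathcal I}g_b\le e^{o(\ell)}+we^{\ell/2+o(\ell)}.
$$

So $\lambda\Delta=o(n+k)$.

**Copying rows $\mathcal C$.** These are the other cheap rows with $u_b\ge1/10$. For them $\ln(1/u_b)\le3z_b$. Using $\ell^2-m_{bb}^2\le2\ell(\ell-m_{bb})$ and (6), we get

$$
p_b\le2\ell\ln(K/D_r)-\ell\xi_b^2+2+6\ell z_b-\ell^2z_b^2 .
$$

Since $6\ell z-\ell^2z^2/2\le18$, it follows that

$$
p'_b:=p_b+\tfrac\lambda2z_b^2\le2\ell\big[\ln(K/D_r)-\xi_b^2/2+10/\ell\big]. \tag{7}
$$

**Wasteful rows $\mathcal W$.** These are all remaining rows. They satisfy $p_b\le-\lambda/20-V\kappa_b^2/4$. For a cheap row this follows from $g_b\le1/5$ and $m_{bb}^2\ge\lambda/4$. For any other row it follows from $p_b\le-\frac12(\|m_b\|^2+V\kappa_b^2)$.

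Counting key $L$ as outside $\mathcal C$, we obtain

$$
E-\lambda(L-1)\ge\lambda\sum_b\nu_b+\Xi-\sum_{\mathcal C}p_b'-\lambda\Delta, \tag{8}
$$

where

$$
\Xi=\frac\lambda2\sum_{\mathcal C}z_b^2+\frac\lambda{20}|\mathcal W|+\frac V4\sum_{j\notin\mathcal C}\kappa_j^2 .
$$

### The Gaussian bound

**Lemma 5.** *For every step function $f:\mathbb R\to\mathbb R$ with finitely many pieces, uniformly over configurations,*

$$
\sum_{b\in\mathcal C}\big(p'_b+2\ell f(\xi_b)\big)_+\le(2+o(1))\,\ell n\int_{\mathbb R}e^f\varphi .
$$

*Proof.* We first show that in each block, for every $H>0$,

$$
\sum_r\ln_+(H/D_r)\le\frac He(B+\ln B+1)+2H. \tag{9}
$$

Shift the biases of the block into $[0,B)$, which leaves $D_r$ unchanged. Then $Z_r\ge r$ and $D_r\ge Z_re^{-B}$. Terms with $Z_r\ge He^B$ vanish. Terms with $Z_r\le H/B$ contribute at most

$$
\sum_{r\le H/B}\ln(He^B/r)\le\frac HB(B+\ln B+1)\le2H.
$$

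The remaining indices are consecutive. For them we use $\ln_+(H/D_r)\le H/(eD_r)$ and

$$
1/D_r=1-Z_{r-1}/Z_r\le\min\{1,\ln(Z_r/Z_{r-1})\}.
$$

Bounding the first term by $1$ and telescoping the others gives $\sum1/D_r\le1+B+\ln B$. This proves (9).

Now take $H=Ke^{10/\ell}\sup e^{f(\xi)-\xi^2/2}$, with the supremum over the block's interval of $\xi$. By (7) and (9), the block contributes at most $(2+o(1))\ell HB/e$. These intervals have length $B/s\to0$. Summing over blocks gives an upper Riemann sum for $(2+o(1))\ell\,(sK/e)\int e^{f(\xi)-\xi^2/2}d\xi$, which is the claimed bound by (3). ∎

## D Locating the Copying Rows

In this appendix assume $E\le\lambda(L-1)-\ell k/5$. By (4) and $q\ge1/2$, this holds for the configurations in Theorem 1.

### Preliminary bounds

Inequality (8) and Lemma 5 with $f=0$ give

$$
\lambda\sum_b\nu_b+\Xi+\ell k/5\le\sum_{\mathcal C}p'_b+\lambda\Delta\le(2+o(1))\ell n+o(k).
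$$

So $n\ge k/11$ and $w\to\infty$. Then (5) and (3) yield

$$
\lambda\sum_b\nu_b\ge(1-o(1))\,\ell n^2/k, \tag{10}
$$

and hence $n\le3k$. It follows that

$$
w^2\asymp k/\ell^2,\qquad K\asymp k/s,\qquad \sum_b\nu_b=O(k/\ell),\qquad \Xi=O(\ell k),\qquad \sum_{\mathcal C}p_b'\ge0 . \tag{11}
$$

Lemma 5 with $f=1$ now gives $|\mathcal C|=O(k)$. With $f=0$ it gives $\sum_{\mathcal C}|p'_b|=O(\ell k)$. Define

$$
\mathcal C'=\{b\in\mathcal C:m_{bb}\le\ell+\sqrt s\},\qquad \mathcal H=\{j:|\kappa_j|>\sqrt s\}.
$$

Rows of $\mathcal C\setminus\mathcal C'$ have $p_b'\le-2\ell\sqrt s$, so there are $o(k)$ of them. The bounds on $|\mathcal C|$ and $\Xi$ give $|\mathcal H|=O(sk)$.

### The biases are ordered

**Lemma 6.** *For $b\in\mathcal C'$ and $y\in\mathbb R$,*

$$
\#\{j\le b:\kappa_j\ge y\}\le2\lambda+ke^{\kappa_b-y+\sqrt s}.
$$

*If also $\kappa_b\ge0$, then $b\le ke^{\kappa_b+3\sqrt s}$.*

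*Proof.* Let $h$ be the count on the left. The softmax denominator of row $b$ is at least $(h-2\lambda)e^{y-1}$. Since $u_b\ge1/10$, it is also at most $10we^{m_{bb}+\kappa_b}\le10Ke^{\kappa_b+\sqrt s}$. The first claim follows from $K=o(k)$. For the second, take $y=-\sqrt s$ and use $h\ge b-|\mathcal H|$. ∎

### Large positive biases come last

**Lemma 7.** *All but $o(k)$ of the rows $b\in\mathcal C$ with $\kappa_b\ge s^{3/4}$ lie among the last $N$ rows.*

*Proof.* By (11), $\sum_a\nu_a/w^2=O(\ell)$ and $|\mathcal W|=O(k/\ell)$. Call a row $a$ *quiet* if it is cheap and $\nu_a/w^2\le1/(k\ell)$. All but $O(k\ell^2)=o(N)$ rows are quiet.

Let $a$ be quiet. The set $\mathcal H\cup\{j:|m_{aj}|>1\}$ has $O(sk)$ elements. By Cauchy–Schwarz, its elements other than $a$ receive total attention $O(\sqrt{s/\ell})=o(1)$ from row $a$. Also $\nu_a\le1$, so $A_{aa}\le2/w=o(1)$. At least half of the attention therefore falls on keys with logit at most $\sqrt s+1$. So the softmax denominator of row $a$ is at most

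$$
2(a+1)e^{\sqrt s+1}. \tag{12}
$$

For $y\ge s^{3/4}$, let $\mathcal T_y$ consist of the rows in $\mathcal C'$ that have $\kappa_b\in[y,y+1)$ and are not among the last $N$. Suppose that $|\mathcal T_y|\ge k/\ell^2$, and let $b$ be its last element.

At least $N/2$ of the rows $a\in(b,b+N]$ are quiet. By Lemma 6, (12) and $N\le ke^y$, each of these has denominator at most $ke^{y+O(\sqrt s)}$. Each sees all keys in $\mathcal T_y$, and none of those keys is its target. At least half of those keys have logit at least $y-1$ in row $a$. Thus

$$
\nu_a/w^2\ge\sum_{j\in\mathcal T_y}A_{aj}^2\ge e^{-O(\sqrt s)}/k .
$$

Summing over these rows gives $e^{s^{3/4}-O(\sqrt s)}\le O(\ell)$, which is false for large $L$.

Hence $|\mathcal T_y|<k/\ell^2$ for every $y\ge s^{3/4}$. The range $[s^{3/4},\ell]$ is covered by $O(\ell)$ unit intervals, and $|\mathcal C\setminus\mathcal C'|=o(k)$. The lemma follows. ∎

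## E Proof of Theorem 1

**The usable biases.** If $c>0$, then $N=o(L)$. By Lemma 6, a row of $\mathcal C'$ among the last $N$ with $\kappa_b\ge0$ then has $\kappa_b\ge\ln(L/2k)-3\sqrt s$. With Lemma 7, this shows that for every $\delta>0$, all but $o(k)$ rows of $\mathcal C$ have $\xi_b$ in

$$
J^\delta=(-\infty,\delta]\cup[\min(c-\delta,1/\delta),\infty).
$$

For $c=0$ this holds trivially.

Given a step function $f$, apply Lemma 5 to the function that equals $f$ on $J^\delta$ and $-R$ elsewhere. This replacement changes $2\ell\sum_{\mathcal C}f(\xi_b)$ by $o(\ell k)$. Letting $L\to\infty$, then $R\to\infty$ and $\delta\to0$, gives

$$
\sum_{\mathcal C}\big(p_b'+2\ell f(\xi_b)\big)\le2\ell n\int_Je^f\varphi+o(\ell k). \tag{13}
$$

**The minimum and part (d).** Combining (8), (10) and (13) with $f=0$, we find

$$
E-\lambda(L-1)\ge-q^2\ell k+\frac\ell k(n-qk)^2+\Xi-o(\ell k).
$$

With (4), this proves the formula for $\min E$. For the configurations of the theorem it also gives

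$$
n=(q+o(1))k,\qquad \Xi=o(\ell k),\qquad \sum_{\mathcal C}p'_b=2q\ell n+o(\ell k), \tag{14}
$$

where the last equality uses (8), (10) and (13) again. Part (d) follows from (3).

**The distribution of the biases.** We use the standard device of differentiating in a source term. Apply (13) to $tf$ and subtract the last equality in (14):

$$
t\sum_{\mathcal C}f(\xi_b)\le n\int_J(e^{tf}-1)\varphi+o(k).
$$

Let $L\to\infty$, and then let $t\to0$ from each side. For every step function $f$ we obtain

$$
\sum_{\mathcal C}f(\xi_b)=qk\int_Jf\varphi+o(k). \tag{15}
$$

**Part (a).** Taking $f=1$ in (15) gives $|\mathcal C|$. On $\mathcal C$ we have $\varepsilon_b=z_b^2+\nu_b$, and elsewhere $|\varepsilon_b-1|\le g_b+\nu_b$. By (11), the sum in (a) is at most

$$
\sum_{\mathcal C}z_b^2+\Delta+|\mathcal W|+\sum_b\nu_b=O(k/\ell).
$$

**Part (b).** Fix $\xi<\xi'<0$. Since $\Xi=o(\ell k)$, only $o(k)$ keys outside $\mathcal C$ have $\xi_j<\xi'$. By (15), the total number of keys with $\xi_j<\xi'$ is therefore $qk\Phi(\xi')+o(k)$.

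Let $b\in\mathcal C'$ have $\xi_b\le\xi$. Lemma 6 with $y=s\xi'$ shows that only $o(k)$ keys $j\le b$ have $\xi_j\ge\xi'$. Hence $b\le qk\Phi(\xi')+o(k)$, uniformly over such rows.

By (15), there are $qk\Phi(\xi)+o(k)$ such rows. Letting $\xi'\downarrow\xi$ shows that the sets

$$
\{b\in\mathcal C:\xi_b\le\xi\}\qquad\text{and}\qquad\{b:b\le qk\Phi(\xi)\}
$$

differ by $o(k)$ rows. Applying this on a grid of negative values of $\xi$, extended and refined sufficiently slowly, proves (b).

**Part (c).** The count is $(q^2-q/2+o(1))k$ by (a) and (b), and $q-\frac12=1-\Phi(c)$. By (15) and the preceding paragraph, all but $o(k)$ of these rows have $\xi_b\ge s^{-1/4}$, that is, $\kappa_b\ge s^{3/4}$. Lemma 7 completes the proof. ∎

## F From the Action to the Loss

**Proof of Corollary 2.** It suffices to treat sequences with $k/L\to\rho\in[0,\infty]$. If $0<\rho<1$, Theorem 1(a) applies with $c=0$ and $q=1$.

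For the other cases, take MAP solutions at two values $\lambda>\lambda'$, with row losses $\varepsilon_b$ and $\varepsilon_b'$. Adding their near-optimality inequalities gives

$$
(\lambda-\lambda')\Big(\sum_b\varepsilon_b-\sum_b\varepsilon'_b\Big)\le O(1).
$$

Comparison with the zero configuration also gives $0\le\sum_b\varepsilon_b\le L+O(1)$ when $\lambda\ge1$.

Now compare the given parameter with the one at which $k=\rho'L$, for fixed $\rho'\in(0,1)$. If $\rho=0$ or $\rho\ge1$, the two parameters differ by a diverging amount. If $\rho=0$, the mean loss is at least $1-\rho'-o(1)$, and we let $\rho'\to0$. If $\rho\ge1$, it is at most $1-\rho'+o(1)$, and we let $\rho'\to1$. ∎

**Proof of Corollary 3.** Here $c=\infty$, so Theorem 1(a) gives $\hat k=(1+o(1))k/4$. Thus $\ln(4\gamma\hat k\ln L)=2\ell+o(1)$. The forecast follows from $P_c/P=[\ln(\gamma L\ln L)/2\ell]^2$. The second claim follows from (5) and Theorem 1(d). ∎

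**Proof of Corollary 4.** Put $m$ in the position–position block of $M$. Put $\kappa$ in each of the $V$ rows of the block that pairs query tokens with key positions. This realizes any configuration of (2) at the same prior cost. All terms of the action are nonnegative. So by (4), every minimizer of the larger problem has total normalized loss at most

$$
\frac{\min E+O(1)}{\lambda}\le L-1-\Big(\frac14-o(1)\Big)\frac k\ell ,
$$

and $k/\ell=L^{\theta+o(1)}$. ∎
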